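# The price of confidence in zeroth-order convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the minimax regret of stochastic convex optimisation with two-point feedback depends on the failure probability $\delta$. The domain is any convex body in $\mathbb R^d$, and the losses are Lipschitz in any norm. With gradient feedback on the unit ball, confidence costs an additive $\sqrt{n\log(1/\delta)}$ in every norm. We show that with two-point feedback this term is multiplied by the Banach–Mazur distance to Euclidean space, up to a factor $\sqrt{\log d}$ that cannot be removed. The same price suffices uniformly over time, with no iterated logarithm. For $\ell_p$ balls and $\ell_q$-Lipschitz losses, we determine the regret quantiles up to constants when $q\le2$ and $p>1$, and at polynomial horizons when $p,q>2$. In the latter case, the optimal rate is attained by a gradient estimator that is nonlinear in the observed difference.

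## 1 Introduction

A zeroth-order method sees its objective only through function values. If each realisation of a random objective can be evaluated twice, a difference along a random direction gives a gradient estimate. First-order methods run on such estimates attain $\sqrt n$ regret, with a factor depending on the dimension [2–6]. Most of this theory concerns expected regret.

Janz, El Mhamdi and Akhavan [1] obtained high-probability guarantees across the $\ell_p/\ell_q$ geometries. Their leading term is the in-expectation rate multiplied by $\sqrt{\log\log n+\log(1/\delta)}$. Their lower bounds hold at constant probability, so they leave open whether this product is necessary. With gradients, it is not. On the unit ball of any norm, Azuma's inequality adds only $O(\sqrt{n\log(1/\delta)})$ to the worst-case regret of an online algorithm.

We show that with two-point feedback, the price of confidence measures how far the geometry is from Euclidean. It is dimension-free in $\ell_2$, of order $d^{1/p-1/2}$ in $\ell_p$ for $p<2$, and of order $\sqrt d$ in $\ell_1$.

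The paper makes three contributions.

1. For every domain and norm, we identify the coefficient of $\sqrt{n\log(1/\delta)}$ in the minimax regret, up to $\sqrt{\log d}$. It is a constant $\gamma$ of factorisation through Euclidean space. Both bounds are non-asymptotic, and both ends of the $\sqrt{\log d}$ gap are attained.
2. We give an anytime algorithm with the same coefficient and no $\log\log n$ term. On each fixed instance, its regret is almost surely $o(\sqrt n)$.
3. We find the joint dependence on $d$, $n$ and $\delta$ for $\ell_p$ balls. For $p,q>2$ and polynomial horizons, this also closes the gap left in [1]. The upper bound there can be improved by a factor of exactly $\sqrt{\log d}$.

Besides [1], high-probability two-point guarantees are known for strongly convex Euclidean problems [7], and the cost of confidence has been studied for strongly convex bandits [8]. We know of no earlier result describing how this cost depends on the norm.

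## 2 Problem setup and main results

We use the model of [1], with a general norm. Fix $d\ge2$, a norm $\|\cdot\|$ on $\mathbb R^d$ with dual unit ball $G$, and a compact convex set $\Theta$ with nonempty interior. An *instance* is a law $\mu$ on functions $f:\mathbb R^d\to\mathbb R$ that are $1$-Lipschitz for $\|\cdot\|$, such that $F=\mathbb E_{f\sim\mu}f$ is convex.

In round $t$, the learner names $x_t\in\Theta$ and two query points in $\mathbb R^d$. It then sees the values of an independent $f_t\sim\mu$ at the query points. The regret and its minimax quantile are
$$
R_n=\sum_{t=1}^n\Big(F(x_t)-\min_\Theta F\Big),\qquad
Q_n(\delta)=\inf\Big\{r:\text{ some learner has }\sup_\mu\mathbb P(R_n>r)\le\delta\Big\}.
$$

Throughout, $\lambda=\log(1/\delta)$, $|\cdot|$ is the Euclidean norm, and $p^*$ is the conjugate exponent of $p$. We write $Z$ for a standard Gaussian vector and $f_h=\mathbb Ef(\cdot+hZ)$. Constants $C,c>0$ are absolute unless stated otherwise.

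### 2.1 Euclidean structures and the distance to them

**Definition 1.** An invertible matrix $A$ is *admissible* if $\|Az\|\le|z|$ for all $z$. Equivalently, $g^\top AA^\top g\le1$ for all $g\in G$. With infima over admissible matrices and Euclidean diameters, let
$$
\gamma=\inf_A\operatorname{diam}(A^{-1}\Theta),\qquad
\Gamma=\inf_A\ \mathbb E\max_{x\in A^{-1}\Theta}\langle Z,x\rangle .
$$

The expectation is the Gaussian width of $A^{-1}\Theta$. Comparison with a segment and with a ball gives $\gamma/\sqrt{2\pi}\le\Gamma\le\gamma\sqrt d$. If $\Theta$ is the unit ball of $\|\cdot\|$, then $\gamma=2d_{\rm BM}$, where $d_{\rm BM}$ is the Banach–Mazur distance from $(\mathbb R^d,\|\cdot\|)$ to $\ell_2^d$.

One matrix serves for both infima. Take near-minimisers $A_1,A_2$ and choose $A$ with $AA^\top=(A_1A_1^\top+A_2A_2^\top)/2$. It is admissible, and $|A^{-1}z|\le\sqrt2\,|A_i^{-1}z|$ for $i=1,2$. By the Sudakov–Fernique inequality, the diameter $D$ and Gaussian width $w$ of $K=A^{-1}\Theta$ satisfy
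$$
\gamma\le D\le\tfrac32\gamma,\qquad \Gamma\le w\le\tfrac32\Gamma. \tag{1}
$$
The losses $f(A\,\cdot)$ are $1$-Lipschitz for $|\cdot|$. We describe the algorithms in these coordinates.

### 2.2 Algorithm and upper bounds

The algorithm is follow-the-perturbed-leader in its Gaussian smoothing form [9], run on Gaussian two-point estimates [4, 5].

**Definition 2 (Algorithm).** Given $K$ and $n$, set $\sigma=5\sqrt n$, $h=D/(5\sqrt{nd})$, $\theta_0=0$ and
$$
\Phi(\theta)=\mathbb E\max_{x\in K}\langle\theta+\sigma Z,x\rangle .
$$
In round $t$, play $x_t=\nabla\Phi(\theta_{t-1})\in K$, draw a standard Gaussian $Z_t$, and set
$$
\hat g_t=\frac{f_t(x_t+hZ_t)-f_t(x_t-hZ_t)}{2h}\,Z_t,\qquad \theta_t=\theta_{t-1}-\hat g_t .
$$

**Theorem 3 (Upper bound).** For every $n\ge1$, $\delta\in(0,1)$ and instance, with probability at least $1-\delta$,
$$
R_n\le15\sqrt n\,\big(\Gamma+\gamma\sqrt\lambda\big).
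$$

Time-uniform estimation of a mean requires an iterated logarithm [10]. Time-uniform optimisation does not.

**Theorem 4 (Time-uniform upper bound).** There is an algorithm, depending on neither $n$ nor $\delta$, such that for every instance and every $\delta\in(0,1)$,
$$
\mathbb P\Big(\forall n\ge1:\ R_n\le C\sqrt n\,\Big(\Gamma\log^{3/2}\frac{e\gamma\sqrt d}{\Gamma}+\gamma\sqrt\lambda\Big)\Big)\ge1-\delta .
$$
Moreover, $R_n/\sqrt n\to0$ almost surely.

This bound never exceeds $C\gamma\sqrt{n(d+\lambda)}$. In the Euclidean case it is $C\sqrt{n(d+\lambda)}$, whereas the leading term in [1] has order $\sqrt{nd(\log\log n+\lambda)}$. The algorithm uses the model's freedom to query away from $x_t$.

### 2.3 Lower bound

**Theorem 5 (Lower bound).** Let $\delta\le1/8$ and $n\ge d^2\lambda$. For every norm and domain,
$$
Q_n(\delta)\ge\frac{\gamma}{2000}\sqrt{\frac{n\lambda}{\log d}} .
$$
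This holds even if every sampled loss is convex.

Theorems 3 and 5 give the following characterisation.

**Corollary 6 (Price of confidence).** Let $\Theta$ be the unit ball of $\|\cdot\|$, $\delta\le1/8$ and $n\ge d^2\lambda$. If $\lambda\ge(\Gamma/\gamma)^2$, and in particular if $\lambda\ge d$, then
$$
\frac{d_{\rm BM}}{1000\sqrt{\log d}}\ \le\ \frac{Q_n(\delta)}{\sqrt{n\log(1/\delta)}}\ \le\ 60\,d_{\rm BM}.
$$

For the geometries of [1], we obtain rates without a logarithmic gap.

**Theorem 7 (Sharp quantiles).** Let $\Theta=B_p^d$, $\|\cdot\|=\|\cdot\|_q$ and $\delta\le1/8$.

(a) If $q\in[1,2]$, $p\in(1,\infty]$ and $n\ge d\lambda$, then, with constants depending only on $p$,
$$
Q_n(\delta)\asymp d^{1/q-1/2}\sqrt n\,\Big(d^{1-1/p}+d^{(1/2-1/p)_+}\sqrt\lambda\Big).
$$
For $p=1$, the lower bound is unchanged, and the upper bound holds with $\sqrt{\log d}$ in place of $d^{1-1/p}$.

(b) If $p,q\in(2,\infty]$ and $d^4\lambda\le n\le d^a$, then, with constants depending only on $p,q,a$,
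$$
Q_n(\delta)\asymp\sqrt{\frac n{\log d}}\,\Big(d^{1-1/p}+d^{1/2-1/p}\sqrt\lambda\Big).
$$

**Comparing upper and lower bounds.** Recall that $d_{\rm BM}=d^{|1/p-1/2|}$ for $\ell_p^d$ [11].

1. The upper end of Corollary 6 is attained by $\ell_p^d$ with $p\le2$. The lower end is attained by $\ell_p^d$ with $p>2$, at polynomial horizons.
2. When $q\le2\le p$, Theorem 4 matches the fixed-horizon lower bound. Uniformity over time then costs only a constant.
3. For $q>2$, the authors of [1] suspect that their estimators are suboptimal. Part (b) improves their rate by $\sqrt{\log d}$ and shows that the rest of the gap lay in the lower bound. We do not prove part (b) at longer horizons.

**On the lower bound.** The proof compares one null instance with many alternatives, as in best-arm identification [12]. The alternatives come from the contact points of an optimal ellipsoid. Factorisation norms also govern lower bounds in local privacy [13], and our use of Bessel's inequality follows work on communication constraints [14]. Here the learner sees exact real numbers. The main step is to construct convex losses for which two exact values act like a message from an alphabet of size $O(\log d)$. All lower bounds are proved in Appendix B.

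## 3 Proof of the upper bounds

We use three standard Gaussian inequalities [15, 16].

- *Maurey–Pisier.* Let $T$ be a locally Lipschitz map with $T(Z)$ integrable, let $\varphi\ge0$ be convex, and let $Z'$ be an independent copy of $Z$. Then $\mathbb E\varphi(T(Z)-\mathbb ET(Z))\le\mathbb E\varphi(\frac\pi2T'(Z)Z')$.
- *Concentration.* If $P$ is $D$-Lipschitz, then $\log\mathbb Ee^{\eta P(Z)}\le\eta\,\mathbb EP(Z)+\eta^2D^2/2$.
- *Sudakov.* A set of Gaussian width $w$ can be covered by at most $\exp(Cw^2/s^2)$ balls of radius $s$ centred in the set.

### 3.1 Proof of Theorem 3, fixed-horizon bound

The following comparison controls the estimation error in all norms at once.

**Lemma 8 (Convex domination).** Let $\Delta:\mathbb R^d\to\mathbb R$ be odd and $1$-Lipschitz. Let $\xi\sim N(0,1)$ be independent of $Z$, and put $c_0=\frac\pi2(1+\frac\pi2)$. For every convex $\varphi\ge0$,
$$
\mathbb E\varphi\big(\Delta(Z)Z-\mathbb E[\Delta(Z)Z]\big)\le\mathbb E\varphi(c_0\xi Z).
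$$

*Proof.* Write $k=\pi/2$. By Maurey–Pisier and convexity, the left side is at most
$$
\frac k{1+k}\,\mathbb E\varphi\big((1+k)\Delta(Z)Z'\big)+\frac1{1+k}\,\mathbb E\varphi\big(c_0\langle\nabla\Delta(Z),Z'\rangle Z\big).
$$
For fixed $y$, the map $r\mapsto\mathbb E\varphi(r\xi y)$ is even and convex, hence nondecreasing on $[0,\infty)$. Given $Z$, the variable $\langle\nabla\Delta(Z),Z'\rangle$ is centred Gaussian with variance at most one. So the second expectation is at most $\mathbb E\varphi(c_0\xi Z)$.

For the first expectation, condition on $Z'$ and apply Maurey–Pisier to the centred scalar $\Delta(Z)$. The same monotonicity then gives the same bound. ∎

By (1), Theorem 3 follows from the next proposition.

**Proposition 9.** Let $K$ be compact and convex, with diameter $D>0$ and width $w$. Let the losses be $1$-Lipschitz for $|\cdot|$. For every $\lambda>0$, the algorithm of Definition 2 satisfies
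$$
\mathbb P\big(R_n>10\sqrt n(w+D\sqrt\lambda)\big)\le e^{-\lambda}.
$$

*Proof.* Since $R_n\le nD$, we may assume $10(w+D\sqrt\lambda)\le D\sqrt n$. Set
$$
\eta=\frac{\sqrt{\lambda/n}}{5D},\qquad\beta=\frac{\eta w}\sigma+\eta^2D^2\le\frac1{2500}.
$$
Let $u$ minimise $F$ on $K$, and put $P(\theta)=\Phi(\theta)-\langle\theta,u\rangle$. This function is nonnegative, convex and $D$-Lipschitz, with $P(0)=\sigma w$. If $X\in K$ maximises $\langle\theta+\sigma Z,\cdot\rangle$, Gaussian integration by parts gives
$$
\nabla^2P(\theta)=\sigma^{-1}\mathbb E[(X-u)Z^\top]\preceq(D/\sigma)I .
$$

Independent Gaussian variances add, and support functions are subadditive. Hence, for every real $s$,
$$
\mathbb EP(\theta+sZ)\le P(\theta)+\big(\sqrt{\sigma^2+s^2}-\sigma\big)w\le P(\theta)+\frac{s^2w}{2\sigma}.
$$
Concentration gives $\mathbb Ee^{\eta P(\theta+sZ)}\le e^{\eta P(\theta)+\beta s^2/2}$. Taking $s=c_0\xi$ and using $c_0^2<17$,
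$$
\mathbb Ee^{\eta P(\theta+c_0\xi Z)}\le e^{\eta P(\theta)}(1-c_0^2\beta)^{-1/2}\le e^{\eta P(\theta)+17\beta}. \tag{2}
$$

Condition on the past and on $f_t$. The difference quotient in $\hat g_t$ is an odd $1$-Lipschitz function of $Z_t$. The mean of $\hat g_t$ is $\bar g_t=\nabla(f_t)_h(x_t)$, and $|\bar g_t|\le1$. Apply Lemma 8 to $\varphi(y)=e^{\eta P(\theta_{t-1}-\bar g_t-y)}$. With (2) and the Hessian bound, this gives
$$
\mathbb E_{t-1}\big[e^{\eta P(\theta_t)}\mid f_t\big]\le\exp\Big(\eta P(\theta_{t-1})-\eta\langle\bar g_t,x_t-u\rangle+\frac{\eta D}{2\sigma}+17\beta\Big).
$$
The inner product lies in $[-D,D]$ and has conditional mean $r_t=\langle\nabla F_h(x_t),x_t-u\rangle$. Hoeffding's lemma and $D\le\sqrt{2\pi}\,w$ now show that
$$
\exp\Big(\eta P(\theta_t)+\eta\sum_{s\le t}r_s-19\beta t\Big)
$$
is a supermartingale. By Markov's inequality and $P\ge0$, with probability at least $1-e^{-\lambda}$,
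$$
\sum_{t\le n}r_t\le\sigma w+\frac{19\beta n+\lambda}\eta=8.8\sqrt n\,(w+D\sqrt\lambda).
$$
Finally, $F_h$ is convex and $F\le F_h\le F+h\sqrt d$. So $R_n\le\sum_tr_t+D\sqrt n/5$, which proves the claim. ∎

For $q\le2$, the matrix $d^{1/2-1/q}I$ is admissible. The ball $B_p^d$ has diameter $2d^{(1/2-1/p)_+}$ and width $\mathbb E\|Z\|_{p^*}$. This width is at most $C_pd^{1-1/p}$ for $p>1$, and at most $C\sqrt{\log d}$ for $p=1$. The upper bounds in Theorem 7(a) follow.

### 3.2 Proof of Theorem 4, time-uniform bound

We restart on shrinking balls, a device used to adapt to growth conditions [17]. A union bound over all epochs would produce an iterated logarithm. To avoid it, we classify epochs by the distance between consecutive sublevel sets of $F$. When that distance is small, the restarts fail with very small probability. A packing argument limits how often it is large.

**The algorithm.** Let $J=\lceil\log_2(D\sqrt d/w)\rceil\ge0$. For $i\ge0$, put
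$$
s_i=2^{-i}D,\qquad w_i=2^{-(i-J)_+}w,\qquad a_i=2^{-i-2}+\frac{2^{-(i-J)_+}}{2J+4}.
$$
Then $\sum_ia_i=1$ and $a_i/2\le a_{i+1}\le a_i$. Also,
$$
W:=\sum_i w_i/\sqrt{a_i}\le Cw(J+1)^{3/2}.
$$
The intersection of $K$ with any ball of radius $s_i$ has width at most $\min(w,s_i\sqrt d)\le w_i$.

Fix $y_0\in K$. Epoch $k\ge1$ lasts $4^k$ rounds and consists of stages $i=0,1,\dots$ Stage $i$ uses the queries to run Definition 2 for $\lfloor a_i4^k\rfloor$ rounds on
$$
K_i=\{x\in K:|x-y_i|\le s_i\}.
$$
The average iterate is $y_{i+1}$. If the stage has no rounds, set $y_{i+1}=y_i$. The eventual value of $y_i$ is the output $\hat x_k$. The learner plays $y_0$ throughout epoch $1$, and $\hat x_k$ throughout epoch $k+1$.

For $\lambda'\ge1$, Proposition 9 shows that, conditionally on the past and with probability at least $1-e^{-\lambda'}$,
$$
F(y_{i+1})\le\min_{K_i}F+2^{-k}\cdot\frac{32(w_i+s_i\sqrt{\lambda'})}{\sqrt{a_i}}. \tag{3}
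$$
For an empty stage, (3) holds because the error is at most $s_i$ and $a_i4^k<1$.

**Confidence levels.** Let $M_j$ be the largest size of a subset of $K$ whose pairwise distances exceed $s_{j+1}$. Apply Sudakov's inequality successively to sets of radii $s_0,\dots,s_{j+1}$, halving the radius each time. This covers $K$ by balls of radius $s_{j+2}$ and gives
$$
\sqrt{\log M_j}\le C\sum_{i\le j}w_i/s_i .
$$
Define
$$
\lambda_j=\log(M_j/\delta)+2j+2,\qquad \varepsilon_j=\frac{32(w_j+s_j\sqrt{\lambda_j})}{\sqrt{a_j}},\qquad E_j=\sum_{i\ge j}\varepsilon_i .
$$
Since $a_j\ge2^{i-j}a_i$ for $i\le j$,
$$
\sum_j\frac{s_j\sqrt{\log M_j}}{\sqrt{a_j}}\le C\sum_i\frac{w_i}{\sqrt{a_i}}\sum_{j\ge i}2^{(i-j)/2}\le CW .
$$
Using $a_j\ge2^{-j-2}$ and $D\le\sqrt{2\pi}\,w$ for the other terms, we obtain
$$
E_0\le C(W+D\sqrt\lambda). \tag{4}
$$

**Sublevel sets.** Fix $b>0$, write $F^*=\min_KF$, and put
$$
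S_k=\{x\in K:F(x)\le F^*+2^{-k}b\},\qquad\Delta_k=\max_{x\in S_{k-1}}\operatorname{dist}(x,S_k).
$$
For $x\in K$ and $t\ge1$, we claim that
$$
F(x)\le F^*+2^{-k}b(1+t)\quad\Longrightarrow\quad\operatorname{dist}(x,S_k)\le t\Delta_k. \tag{5}
$$
Indeed, let $\bar x$ be the projection of $x$ onto $S_k$. By convexity, the point $\bar x+(x-\bar x)/t$ lies in $S_{k-1}$. Its projection onto $S_k$ is also $\bar x$, which proves (5).

If $\Delta_k=0$, then (5) gives $S_k=K$, and epoch $k$ needs no further analysis. Otherwise, say that epoch $k$ has *class* $j$ if $s_{j+1}<\Delta_k\le s_j$. The class is deterministic.

At most $M_j$ epochs have class $j$. To see this, choose for each such epoch a point $z_k\in S_{k-1}$ with $\operatorname{dist}(z_k,S_k)>s_{j+1}$. If $l>k$, then $z_l\in S_k$. So the pairwise distances of these points exceed $s_{j+1}$.

**The union bound.** In an epoch of class $j$, apply (3) to stage $i$ with $\lambda'=\lambda_{\max(i,j)}$. Since $M_j$ is nondecreasing, the total failure probability is at most
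$$
\sum_jM_j\Big((j+1)e^{-\lambda_j}+\sum_{i>j}e^{-\lambda_i}\Big)\le\delta\sum_j(j+2)e^{-2j-2}\le\delta .
$$
Work on the event that no stage fails. The last term in (3) is then at most $2^{-k}2^{j-i}\varepsilon_j$ for $i\le j$, and equals $2^{-k}\varepsilon_i$ for $i\ge j$.

Consider an epoch $k$ whose class $j$ satisfies $E_j\le b/2$. We show by induction that $K_i$ meets $S_k$ for every $i\le j$. This holds for $K_0=K$. If it holds for some $i<j$, then
$$
F(y_{i+1})\le F^*+2^{-k}b\,(1+2^{j-i-1}).
$$
By (5), $\operatorname{dist}(y_{i+1},S_k)\le2^{j-i-1}s_j=s_{i+1}$, which completes the induction.

It follows that $F(y_{j+1})\le F^*+2^{-k}(b+\varepsilon_j)$. Each later stage increases $F$ by at most $2^{-k}\varepsilon_i$, because $y_i\in K_i$. Therefore
$$
F(\hat x_k)-F^*\le2^{-k}(b+E_j)\le2^{1-k}b. \tag{6}
$$

With $b=2E_0$, inequality (6) holds for every epoch. Summing over epochs gives $R_n\le Cb\sqrt n$ for all $n$. The first assertion follows from (1) and (4).

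For arbitrary $b>0$, only finitely many classes have $E_j>b/2$, and each contains finitely many epochs. So (6) holds for all large $k$, and $\limsup R_n/\sqrt n\le Cb$ with probability at least $1-\delta$. The algorithm depends on neither $b$ nor $\delta$. Letting both tend to zero proves the second assertion. ∎

### 3.3 On the case $q>2$: a nonlinear estimator

Let $p,q>2$. Here and in Appendix A, constants may depend on $p,q,a$. Set
$$
\alpha=q^*\in[1,2),\qquad\kappa=\frac12-\frac1{\min(p,q)},\qquad\ell=\Big\lceil\frac\kappa3\log_2d\Big\rceil,\qquad r=\Big\lceil\frac{3a}\kappa\Big\rceil .
$$
Fix an odd, smooth, $2\pi$-periodic function $\phi$ with $\phi(y)=y$ on $[-1,1]$.

The query direction has $\ell$ scales, with tails resembling those of a stable sketch [18]. Each scale gives its own gradient estimate from the same observation. These estimates are nearly uncorrelated, so averaging them divides the variance by $\ell$.

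**Definition 10.** Draw $T$ uniformly from $\{1,\dots,r\}$, and put $m_k=T2^{-\ell-\alpha k}$ for $1\le k\le\ell$. Given $T$, draw independent variables $N_{ik}$, each the difference of two independent Poisson variables of mean $m_k/2$. Write $N_k=(N_{ik})_{i\le d}$, and define
$$
v=\sum_{k=1}^\ell2^kN_k,\qquad
\hat g(Y)=r(-1)^{T+1}\binom rT\cdot\frac1\ell\sum_{k=1}^\ell\frac{N_k}{m_k}\,\phi(2^{-k}Y).
$$

The binomial weight removes most of the bias by Richardson extrapolation. The next two results are proved in Appendix A.

**Proposition 11.** Let $\|g\|_{q^*}\le1$ and $\hat g=\hat g(\langle g,v\rangle)$. Then $|\mathbb E\hat g-g|\le Cd^{-a}$, and for all $z\in\mathbb R^d$,
$$
\mathbb E\langle\hat g,z\rangle^2\le C\frac{|z|^2}{\log d}+Cd^\kappa\Big(\sum_i|g_iz_i|\Big)^2 .
$$
There is also a random variable $H$ with $\mathbb EH^4\le Cd^3$ such that, for all $Y,Y'$,
$$
|\hat g(Y)|\le H,\qquad|\hat g(Y)-\hat g(Y')|\le H\min(1,|Y-Y'|).
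$$

**Lemma 12 (Linearisation).** Given $x$ and $h_0,\eta>0$, one can draw a point $X$ and a width $h>0$, independently of $(T,N)$, with the following property. For every $f$ that is $1$-Lipschitz for $\|\cdot\|_q$, there is a random $g\in B_{q^*}^d$, independent of $(T,N)$, such that
$$
\mathbb Eg=\nabla f_{h_0}(x),\qquad\mathbb E\Big|\frac{f(X+hv)-f(X)}h-\langle g,v\rangle\Big|\le\eta .
$$

The widths in this lemma are extremely small, so it relies on exact function values.

*Proof of the upper bound in Theorem 7(b).* Put $D=2d^{1/2-1/p}$, $V=1/\log d$ and $B=\sqrt{Vn/\lambda}$. Every $z\in\Theta-\Theta$ satisfies $|z|\le D$ and $\|z\|_q\le Dd^{-\kappa}$.

In round $t$, apply Lemma 12 at $x_t$ with $h_0=1/(n\sqrt d)$, and let $Y'$ be the observed difference quotient. By Proposition 11 and Cauchy–Schwarz, a sufficiently small $\eta$ ensures
$$
\mathbb E|\hat g(Y')-\hat g(\langle g,v\rangle)|^2\le n^{-2}.
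$$
Set $\tilde g_t=\hat g(Y')\mathbf 1\{|\hat g(Y')|\le B\}$. Proposition 11 and Hölder's inequality give, for $z\in\Theta-\Theta$,
$$
\mathbb E_{t-1}\langle\tilde g_t,z\rangle^2\le CVD^2,\qquad\mathbb E_{t-1}|\tilde g_t|^2\le CVd .
$$
Since $d^4\lambda\le n\le d^a$, the bias satisfies
$$
|\mathbb E_{t-1}\tilde g_t-\nabla F_{h_0}(x_t)|\le\frac Cn+\frac{Cd^3}{B^3}\le C\sqrt{V\lambda/n}.
$$

Run projected gradient descent on $\Theta$ with step size $D/\sqrt{nVd}$. For a minimiser $u$ of $F$ on $\Theta$,
$$
\sum_t\langle\tilde g_t,x_t-u\rangle\le\frac D2\sqrt{nVd}+\frac D{2\sqrt{nVd}}\sum_t|\tilde g_t|^2 .
$$
Two applications of Freedman's inequality show that, with probability at least $1-\delta$,
$$
\sum_t|\tilde g_t|^2\le C(nVd+B^2\lambda),\qquad
\sum_t\langle\mathbb E_{t-1}\tilde g_t-\tilde g_t,x_t-u\rangle\le CD\big(\sqrt{nV\lambda}+B\lambda\big).
$$
Add the bias and the smoothing error $nh_0\sqrt d=1$. This gives $R_n\le CD\sqrt{nV}(\sqrt d+\sqrt\lambda)$. ∎

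## Appendix A. Bounds for the nonlinear estimator

### A.1 Proof of Proposition 11

Let $Y=\langle g,v\rangle$. Given $T$, the Poisson characteristic function gives $\mathbb E\cos(\omega2^{-k}Y)=e^{-T\Lambda_k(\omega)}$ for $\omega>0$, where
$$
0\le\Lambda_k(\omega)=\sum_{i,l}2^{-\ell-\alpha l}\big(1-\cos(2^{l-k}\omega g_i)\big)\le C2^{-\ell-\alpha k}\omega^\alpha. \tag{7}
$$
The last inequality uses $\sum_i|g_i|^\alpha\le1$ and
$$
\sum_{j\in\mathbb Z}2^{-\alpha j}\min(1,4^jy^2)\le C|y|^\alpha ,
$$
which holds because $0<\alpha<2$.

For a function $\psi$ of the array $N$, let $\psi^\pm_{ik}$ be its value with $N_{ik}$ replaced by $N_{ik}\pm1$. Put $\partial_{ik}\psi=(\psi_{ik}^+-\psi_{ik}^-)/2$. Given $T$, Poisson summation by parts yields $\mathbb E[N_{ik}\psi]=m_k\mathbb E\,\partial_{ik}\psi$. Applying it twice,
$$
\mathbb E[N_{ik}N_{jl}\psi]=m_km_l\,\mathbb E\,\partial_{ik}\partial_{jl}\psi+\mathbf 1\{(i,k)=(j,l)\}\,\frac{m_k}2\,\mathbb E[\psi_{ik}^++\psi_{ik}^-]. \tag{8}
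$$

*Bias.* Write $\phi(y)=\sum_{\omega\ge1}c_\omega\sin(\omega y)$. The coefficients decay faster than any power of $\omega$. Given $T$,
$$
m_k^{-1}\,\mathbb E[N_{ik}\phi(2^{-k}Y)]=\sum_\omega c_\omega\sin(\omega g_i)\,e^{-T\Lambda_k(\omega)} .
$$
Averaging over $T$ with the weight in Definition 10 replaces $e^{-T\Lambda}$ by $1-(1-e^{-\Lambda})^r$. Since $\phi(g_i)=g_i$, inequality (7) gives
$$
|\mathbb E\hat g_i-g_i|\le\sum_\omega|c_\omega|\,\omega|g_i|\,(C2^{-\ell}\omega^\alpha)^r\le Cd^{-a}|g_i| .
$$
The bias bound follows because $|g|\le1$.

*Second moment.* Condition on $T$. The binomial weight is bounded by a constant, so we omit it. Expand $\langle\hat g,z\rangle^2$ and apply (8) with $\psi=\phi(2^{-k}Y)\phi(2^{-l}Y)$.

As a function of $Y$, this product has second derivative bounded by $C$. Hence $|\partial_{ik}\partial_{jl}\psi|\le C4^\ell|g_ig_j|$. The first terms in (8) therefore contribute at most $C4^\ell(\sum_i|g_iz_i|)^2$.

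For the remaining terms, note that $\phi(y)^2\le C(1-\cos y)$. By (7), $\mathbb E\phi(2^{-k}Y)^2\le Cm_k$. As $\phi$ is Lipschitz,
$$
\mathbb E\phi(2^{-k}Y\pm g_i)^2\le C(m_k+g_i^2).
$$
Since $m_k\ge8^{-\ell}$, these terms contribute at most
$$
\frac C{\ell^2}\sum_{i,k}z_i^2\Big(1+\frac{g_i^2}{m_k}\Big)\le C\frac{|z|^2}\ell+C8^\ell\sum_ig_i^2z_i^2 .
$$
The second-moment bound follows from $8^\ell\le8d^\kappa$ and $\ell\ge c\log d$.

*Envelope.* Take $H=C\ell^{-1}\sum_k|N_k|/m_k$. Both pointwise bounds hold because $\phi$ is bounded and Lipschitz. Given $T$, we have $\mathbb E|N_k|^4\le4(dm_k)^2+dm_k$. Thus $\mathbb EH^4\le C(d^{2+2\kappa}+d^{1+3\kappa})\le Cd^3$. ∎

### A.2 Proof of Lemma 12

This is a martingale version of quantitative differentiation; compare [19]. Fix $\beta\in(0,1/2]$ and an integer $L\ge1$. Put $h_l=\beta^{2l}h_0$ and
$$
X_0=x,\qquad X_{l+1}=X_l+\sqrt{h_l^2-h_{l+1}^2}\,Z_l,\qquad g^{(l)}=\nabla f_{h_l}(X_l),
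$$
with independent standard Gaussians $Z_l$. The vectors $g^{(l)}$ form a martingale in $B_{q^*}^d\subset B_2^d$. Its increments are orthogonal. So if $l$ is uniform on $\{0,\dots,L-1\}$, then $\mathbb E|g^{(l+1)}-g^{(l)}|^2\le1/L$.

Take $X=X_{l+1}$, $h=\beta h_l$ and $g=g^{(l)}$. Then $\mathbb Eg=\nabla f_{h_0}(x)$. Replacing $f$ by $f_{h_{l+1}}$ changes the difference quotient by at most $2\beta\sqrt d$. The new quotient equals
$$
\int_0^1\langle\nabla f_{h_{l+1}}(X+shv),v\rangle\,ds .
$$
Given $(l,X_l,v)$, the Gaussian laws of $X+shv$ and $X$ are within $\beta|v|$ in total variation. Also, $|\nabla f_{h_{l+1}}-g|\le2$ everywhere. The expected error is therefore at most
$$
2\beta\sqrt d+2\beta\,\mathbb E|v|^2+L^{-1/2}\,\mathbb E|v| .
$$
Choose $\beta$ small and $L$ large. Neither choice depends on $f$ or $x$. ∎

## Appendix B. Proof of lower bounds

Write $\mu^{x,y}$ for the law of $(f(x),f(y))$ when $f\sim\mu$. We begin with a testing reduction.

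**Lemma 13.** Let $\delta\le1/8$, and let $\pi$ be a symmetric, finitely supported law on $\mathbb R^d$. Let $\mu_0$ and $(\mu_e)_{e\in\operatorname{supp}\pi}$ be instances. Suppose that, for some $\beta,\rho>0$:

1. the mean of $\mu_e$ equals $\beta\langle e,\cdot\rangle$ plus a constant on $\Theta$;
2. $\max_{x,y\in\Theta}\langle e,x-y\rangle\ge\rho$ for each $e$;
3. $\mathbb E_{e\sim\pi}\mathrm{KL}(\mu_0^{x,y}\|\mu_e^{x,y})\le\lambda/(16n)$ for all $x,y\in\mathbb R^d$.

Then $Q_n(\delta)\ge n\beta\rho/2$.

*Proof.* Fix a learner. Let $P_0$ and $P_e$ be the laws of its transcript, including its internal randomness. The chain rule gives $\mathbb E_\pi\mathrm{KL}(P_0\|P_e)\le\lambda/16$. By symmetry, there is an $e$ with $\mathrm{KL}(P_0\|P_{\pm e})\le\lambda/8$ for both signs.

For any sequence of decisions, the regrets under $e$ and $-e$ sum to at least $n\beta\rho$. So for one sign, say $e$, the event $\mathcal E$ that its regret is at least $n\beta\rho/2$ has $P_0(\mathcal E)\ge1/2$. Data processing gives
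$$
\frac\lambda8\ge\frac12\log\frac1{P_e(\mathcal E)}-\log2 .
$$
Hence $P_e(\mathcal E)\ge\delta^{1/4}/4>\delta$. ∎

### B.1 Losses that limit the information in two values

Choose $M$ with $\|x\|\le M/2$ on $\Theta$. Let $\xi$, $\zeta$ and $b$ be independent and uniform on $[0,1]$, $G$ and $[0,M]$, respectively. For $u\in G$, define
$$
g=\frac{\xi u+\zeta}4,\qquad f(x)=b+\max\{\langle g,x\rangle,\ \|x\|-M\}. \tag{9}
$$
Since $g\in G/2$, this loss is convex and $1$-Lipschitz. On $\Theta$, it equals $b+\langle g,x\rangle$ and has mean $M/2+\langle u,x\rangle/8$. The second branch prevents distant queries from overwhelming the offset $b$.

**Lemma 14.** For all $x,y\in\mathbb R^d$, there is a measure $\mathsf m$ of mass at most $100\log d$ such that, for every $u\in G$, the law of $(f(x),f(y))$ is at most $\mathsf m$.

*Proof.* First fix $v$ with $\|v\|=1$. By Brunn's concavity principle, $\langle\zeta,v\rangle$ has an even density $\psi$ on $[-1,1]$, with $\psi^{1/(d-1)}$ concave there. So $\psi$ decreases in $|s|$ and satisfies $\psi(s)\ge\psi(0)(1-|s|)^{d-1}$. It follows that
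$$
\psi(s)\le\min\{d/2,\ 1/(2|s|)\}.
$$
The variable $\xi\langle u,v\rangle$ is either zero or has density at most $1/|s|$ at $s$. If two numbers sum to $s$, one has modulus at least $|s|/2$. Splitting the convolution accordingly, the density of $4\langle g,v\rangle$ is at most
$$
\min\{d,\ 3/|s|\}\,\mathbf 1\{|s|\le2\}.
$$
By scaling, for every $v\in\mathbb R^d$ the law of $\langle g,v\rangle$ is bounded by a measure of mass at most $6+6\log d$ that does not depend on $u$.

Now write $f(x)=\|x\|-M+b+t_x$, where
$$
t_x=(\langle g,x\rangle-\|x\|+M)_+\in[0,M].
$$
The feedback is a fixed bijective function of $(t_x-t_y,\ b+t_y)$. The first coordinate always equals one of four variables: zero, or a fixed translate of $\langle g,x\rangle$, $-\langle g,y\rangle$ or $\langle g,x-y\rangle$. Its law is bounded by the sum of their four laws, and hence by a measure of mass at most $19+18\log d$ that does not depend on $u$.

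Given $g$, the second coordinate has density at most $M^{-1}\mathbf 1_{[0,2M]}$, which has mass two. Take $\mathsf m$ to be the image of the product measure. Its mass is at most $38+36\log d\le100\log d$. ∎

**Lemma 15.** Let $\nu$ be a finitely supported law on $G$. Let $s:G\to\mathbb R^d$ satisfy $\mathbb E_\nu s=0$ and $\mathbb E_\nu ss^\top=I$. For $\theta$ with $|\langle\theta,s\rangle|\le1/2$ on the support of $\nu$, let $\mu_{[\theta]}$ be the law of (9) with $u\sim(1+\langle\theta,s\rangle)\nu$. For all $x,y$, there is a matrix $H\succeq0$ with $\operatorname{tr}H\le100\log d$ such that, for all such $\theta,\theta'$,
$$
\mathrm{KL}\big(\mu_{[\theta]}^{x,y}\,\|\,\mu_{[\theta']}^{x,y}\big)\le2(\theta-\theta')^\top H(\theta-\theta').
$$

*Proof.* Let $k_u\in[0,1]$ be the density of the feedback given $u$, with respect to $\mathsf m$. Put $\bar k=\mathbb E_\nu k_u$ and $m=\mathbb E_\nu[s(u)k_u]$. Under $\mu_{[\theta]}$, the feedback has density $\bar k+\langle\theta,m\rangle\ge\bar k/2$. Bounding KL by $\chi^2$ gives the inequality with
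$$
H=\int_{\{\bar k>0\}}\frac{mm^\top}{\bar k}\,d\mathsf m .
$$
Bessel's inequality gives $|m|^2\le\mathbb E_\nu k_u^2\le\bar k$. So $\operatorname{tr}H$ is at most the mass of $\mathsf m$. ∎

### B.2 Proof of Theorem 5

The matrices $\Sigma=AA^\top$ with $A$ admissible form a bounded set. The objective $\max_{z\in\Theta-\Theta}z^\top\Sigma^{-1}z$ diverges as $\Sigma$ degenerates. So the infimum defining $\gamma$ is attained. After a linear change of coordinates, it is attained at $A=I$. Then $G\subset B_2^d$ and $\operatorname{diam}\Theta=\gamma$.

Consider the contact sets
$$
U=\{u\in G:|u|=1\},\qquad E=\{e\in(\Theta-\Theta)/\gamma:|e|=1\}.
$$
Both are compact, symmetric and, by optimality, nonempty. We use the classical optimality condition that
$$
\operatorname{conv}\{uu^\top:u\in U\}\cap\operatorname{conv}\{ee^\top:e\in E\}\ne\emptyset .
$$
To verify it, suppose the hulls are disjoint. Both consist of matrices of trace one. Separating them and subtracting a multiple of $I$ gives a symmetric $S$ with $u^\top Su<0<e^\top Se$ for all $u\in U$ and $e\in E$. By compactness, for small $t>0$ the matrix $\Sigma=I+tS$ is feasible and has objective below $\gamma^2$. This contradicts optimality.

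There are therefore symmetric, finitely supported laws $\nu_1$ on $U$ and $\pi_1$ on $E$ with the same second-moment matrix $V_1$. The Kiefer–Wolfowitz theorem [20] gives a symmetric, finitely supported law $\nu_2$ on $G$ whose second-moment matrix $V_2$ satisfies $u^\top V_2^{-1}u\le d$ on $G$. Put
$$
\nu=\frac{\nu_1+\nu_2}2,\qquad V=\frac{V_1+V_2}2,\qquad s(u)=V^{-1/2}u,\qquad\tilde e=V^{-1/2}e .
$$
Then $|s|^2\le2d$ on $G$, and $\mathbb E_{\pi_1}\tilde e\tilde e^\top\preceq2I$. By Markov's inequality, the event $|\tilde e|^2\le4d$ has probability at least one half. Let $\pi$ be $\pi_1$ conditioned on this event. It is symmetric, and $\mathbb E_\pi\tilde e\tilde e^\top\preceq4I$.

Set
$$
\tau^2=\frac{\lambda}{12800\,n\log d},\qquad\mu_0=\mu_{[0]},\qquad\mu_e=\mu_{[\tau\tilde e]} .
$$
These instances are well defined, because $n\ge d^2\lambda$ gives $|\langle\tau\tilde e,s\rangle|\le\sqrt8\,d\tau\le1/2$. Under $\mu_e$, the vector $u$ has mean $\tau e$. So the mean loss has slope $\tau e/8$ on $\Theta$. By Lemma 15,
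$$
\mathbb E_\pi\mathrm{KL}(\mu_0^{x,y}\|\mu_e^{x,y})\le8\tau^2\operatorname{tr}H\le\frac\lambda{16n}.
$$
Lemma 13, with $\beta=\tau/8$ and $\rho=\gamma$, gives $Q_n(\delta)\ge n\tau\gamma/16$. This implies the theorem. ∎

### B.3 Proof of the lower bounds in Theorem 7

It suffices to bound $Q_n(\delta)$ below by each of the two summands. We use three results from [1], where $H^2$ now denotes squared Hellinger distance, normalised to lie in $[0,1]$.

- *Constant-probability bound.* For $2\le d\le n$, every learner has, in the worst case, regret at least $d^{(1/2+1/q-1/p)_+}\sqrt n/256$ with probability at least $1/7$.
- *Product shift bound.* If $W$ has independent coordinates with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, then $H^2(W+c,W-c)\le5|c|^2$.
- *Assouad step.* Let $(P_\sigma)$ be laws indexed by $\{-1,1\}^d$, whose total variation distance, averaged over neighbouring pairs, is at most $1/2$. For every estimator, there is a $\sigma$ under which it errs in at least $d/8$ coordinates with probability at least $1/7$.

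**Part (a).** The constant-probability bound gives the first summand.

For the second, let $\pi$ be uniform on the signed coordinate vectors if $p\le2$, and on $d^{-1/2}\{-1,1\}^d$ otherwise. In both cases, $\mathbb E_\pi ee^\top=I/d$ and $\|e\|_{p^*}=d^{(1/2-1/p)_+}$. Put $\tau^2=d\lambda/(80n)\le1$. Let $\chi$ be uniform on $\{0,1\}$ and independent of $W$. Define $\mu_e$ as the law of
$$
f(x)=\tfrac12d^{-1/q^*}\langle W+\chi\tau e,x\rangle ,
$$
and define $\mu_0$ by taking $e=0$. These losses are $1$-Lipschitz, since $\|e\|_{q^*}\le|e|=1$.

Fix queries $x,y$, and let $\Pi$ be the orthogonal projection onto their span. Replacing $e$ by $\Pi e$ leaves the feedback unchanged. For any two laws,
$$
\mathrm{KL}\Big(P\,\Big\|\,\frac{P+P'}2\Big)\le\chi^2\Big(P\,\Big\|\,\frac{P+P'}2\Big)\le2H^2(P,P').
$$
Data processing and the product shift bound thus give $\mathrm{KL}(\mu_0^{x,y}\|\mu_e^{x,y})\le\frac52\tau^2|\Pi e|^2$. Its average over $\pi$ is at most $5\tau^2/d=\lambda/(16n)$. Apply Lemma 13 with $\beta=\tau d^{-1/q^*}/4$ and $\rho=2\|e\|_{p^*}$ to obtain
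$$
Q_n(\delta)\ge c\,d^{1/q-1/2}\,d^{(1/2-1/p)_+}\sqrt{n\lambda}.
$$

**Part (b).** The coordinate vectors lie in $G$. So every feasible $\Sigma$ has diagonal entries at most one, and hence $\operatorname{tr}\Sigma^{-1}\ge d$. Averaging $z^\top\Sigma^{-1}z$ over $z\in2d^{-1/p}\{-1,1\}^d$ gives $\gamma\ge2d^{1/2-1/p}$. Theorem 5 then yields the second summand.

For the first, let $\nu$ be uniform on the signed coordinate vectors, and let $s(u)=\sqrt d\,u$. Put $\tau=d/(40\sqrt{n\log d})\le1/2$. For $\sigma\in\{-1,1\}^d$, consider the instance $\mu_{[\tau\sigma/\sqrt d]}$, with transcript law $P_\sigma$. Its mean has slope $\tau\sigma/(8d)$ on $\Theta$.

Let $\sigma^{(i)}$ be $\sigma$ with its $i$th sign flipped. Lemma 15 and the chain rule give
$$
\frac1d\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})\le\frac{800\,n\tau^2\log d}{d^2}=\frac12 .
$$
By Pinsker's and Jensen's inequalities, the Assouad step applies. Use it with the estimator $-\operatorname{sign}(\bar x)$, where $\bar x=n^{-1}\sum_tx_t$. For some $\sigma$, with probability at least $1/7$, we have $\sigma_i\bar x_i\ge0$ in at least $d/8$ coordinates. On this event, Hölder's inequality gives $-\langle\sigma,\bar x\rangle\le(7d/8)^{1/p^*}$. Therefore
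$$
R_n=\frac{n\tau}{8d}\big(d^{1/p^*}+\langle\sigma,\bar x\rangle\big)\ge c\,d^{1-1/p}\sqrt{\frac n{\log d}} .
$$
Since $1/7>\delta$, this completes the proof. ∎
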